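\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{An Elementary Optimality Proof for the Empirical Likelihood Ratio Test with Distribution Function Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the empirical likelihood ratio test that Liu and Tewfik proposed for deciding whether a distribution function lies between two given boundaries. They stated that the test is optimal in Hoeffding's sense. We give an elementary proof based on the multinomial formula, with no large deviation theorem and no compactness argument for measures. The statement needs one correction: at any positive threshold, its false alarm bound holds if and only if the heights at which the boundaries touch form a Lebesgue null set. We prove that bound in all the cases where it is true, and we prove the comparison with competing tests for every pair of boundaries.
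\end{abstract}

\section{Introduction}
This paper gives an elementary proof of the optimality of a robust non-parametric detector. Empirical likelihood \cite{owen} tests a hypothesis by reweighting the observations until they satisfy it. Liu and Tewfik \cite{liu} applied this idea to the hypothesis that a cumulative distribution function (CDF) lies in a band, and called the resulting test the ELRDF. Their main theorem \cite[Theorem~1]{liu} has two parts. At threshold $\eta$, the worst-case false alarm exponent is at least $\eta$. Moreover, a competing test cannot have a better miss exponent if its false alarm exponent exceeds $\eta$ after a slight enlargement of its rejection region.

The argument in \cite{liu} uses both bounds of Sanov's theorem in the weak topology, lower semicontinuity of the Kullback-Leibler divergence, and compactness of the acceptance region. Its first part has a gap. It needs the statistic to be at least $\eta$ on the closure of the rejection region, whereas lower semicontinuity gives closed \emph{sublevel} sets. In fact, the first part is false for some bands.

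\subsection{Our contribution}
Firstly, we derive both parts from one estimate of a multinomial probability, applied to blocks of consecutive order statistics. Its lower bound and the inequality of arithmetic and geometric means give the second part. Its upper bound, linear interpolation and a one-dimensional integral give the first. The bounds are explicit at finite sample size and uniform over the null hypothesis.

Secondly, we identify the bands for which the first part holds. Our only added hypothesis is that the boundaries touch at a null set of heights, and we show that it is necessary at every positive threshold. Boundaries with jumps, null distributions with atoms, and bands whose width tends to zero are all covered.

\subsection{Related work}
Hoeffding \cite{hoeffding} proved the optimality of the likelihood ratio test on a finite alphabet. Grootveld, Chen and Gandikota \cite{grootveld} recently streamlined the fixed-level version, also for finite alphabets. Zeitouni and Gutman \cite{zeitouni} treated general alphabets by enlarging the rejection regions. The plan of proving an inclusion between acceptance regions comes from \cite{hoeffding,zeitouni}. It is followed in \cite{liu}, and we keep it.

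For moment constraints, Kitamura, Santos and Shaikh \cite{kitamura} found that an earlier optimality claim needed further assumptions. Their corrected proof encloses the rejection region in a weakly closed set and applies Sanov's theorem. Yang and Chen \cite{yang} consider a L\'evy ball, which is a particular band. They prove the optimality of a test based on the divergence to that ball, by way of a continuity theorem for this divergence. For one mean constraint on nonnegative data, Ming \emph{et al.} \cite{ming} obtain the false alarm bound $e^{-n\eta}$ at every sample size. We know of no earlier valid proof of the false alarm bound for the ELRDF with a general band.

Our tools are classical. Tusn\'ady \cite{tusnady} built optimal tests from finite partitions, and Csisz\'ar \cite{csiszar} proved Sanov's theorem by reduction to multinomial counting. Uniform bounds over data-dependent partitions are familiar from histogram estimation \cite{lugosi}. When the boundaries coincide, the ELRDF statistic is essentially the log-spacings statistic of Moran and Darling \cite{moran,darling}, whose large deviations are studied in \cite{zhou}.

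Section \ref{sec:2} defines the test and states the optimality theorem. Section \ref{sec:3} treats the bands for which the false alarm bound fails. Section \ref{sec:4} gives examples, and Section \ref{sec:5} concludes. The proofs are in the appendices.

\section{Detection with Distribution Function Constraints}\label{sec:2}
\subsection{Problem formulation}
Let $F_l\le F_u$ be nondecreasing right-continuous functions from $\mathbb{R}$ to $[0,1]$, and suppose that the band
\begin{align*}
\cF=\{\text{CDFs } G:\ F_l\le G\le F_u\}
\end{align*}
is nonempty. We observe $n$ independent samples with CDF $F$ and test $\mathcal{H}_0:F\in\cF$ against $\mathcal{H}_1:F\notin\cF$. The sorted sample is $X_1\le\dots\le X_n$, and $F_e$ is its empirical CDF.

A test $\Omega$ divides the empirical CDFs of size $n$ into an acceptance region $\Omega_0(n)$ and a rejection region $\Omega_1(n)$. Its false alarm and miss exponents are
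\begin{align*}
e_F(\Omega)&=\liminf_{n\to\infty}-\frac1n\log\sup_{F\in\cF}\PP_F\big(F_e\in\Omega_1(n)\big),\\
e_M(\Omega)&=\liminf_{n\to\infty}-\frac1n\log\sup_{F\notin\cF}\PP_F\big(F_e\in\Omega_0(n)\big).
\end{align*}
We write $\Omega_1^\delta(n)$ for the union of the open L\'evy balls of radius $\delta$ centered in $\Omega_1(n)$. The only property of the L\'evy distance that we need is that it is at most the supremum distance.

\subsection{The test}
Put $a_i=F_l(X_i)$ and $b_i=F_u(X_i)$. Call weights $w_1,\dots,w_n\ge0$ \emph{feasible} if their partial sums $W_i=w_1+\dots+w_i$ satisfy
\begin{align}\label{eq:feasible}
W_n=1,\qquad a_i\le W_i\le b_i\quad(1\le i<n).
\end{align}
The empirical likelihood ratio of \cite{liu} is
\begin{align*}
R(F_e)=\max\Big\{\prod_{i=1}^n nw_i:\ w\text{ feasible}\Big\},
\end{align*}
and the ELRDF is the test $\Lambda$ with rejection region
\begin{align*}
\Lambda_1(n)=\{F_e:\ R(F_e)<e^{-n\eta}\}.
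\end{align*}

The observations are taken to be distinct in \cite{liu}. Since $\cF$ may contain distributions with atoms, we need a convention for ties. When $X_i=X_{i+1}$, the sum $W_i$ contains only part of the mass at $X_i$, so for that index we set $a_i=F_l(X_i-)$. This changes nothing if the observations are distinct or $F_l$ is continuous.

\subsection{Asymptotic optimality}
Let $|\cdot|$ denote Lebesgue measure, and let
\begin{align*}
K=\{u\in(0,1):\ F_l(x)=F_u(x)=u\text{ for some }x\}
\end{align*}
be the set of heights at which the boundaries touch.

\begin{theorem}\label{thm1}
Let $\eta\ge0$.
\begin{enumerate}
\item If $|K|=0$, then $e_F(\Lambda)\ge\eta$.
\item For an arbitrary band, let $\Omega$ be a test such that
\begin{align}\label{eq:competitor}
\liminf_{n\to\infty}-\frac1n\log\sup_{F\in\cF}\PP_F\big(F_e\in\Omega_1^\delta(n)\big)>\eta
\end{align}
for some $\delta>0$. Then $\Lambda_0(n)\subseteq\Omega_0(n)$ for all large $n$. In particular, $e_M(\Omega)\le e_M(\Lambda)$.
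\end{enumerate}
\end{theorem}

The proof, in Appendix \ref{app1}, rests on the following estimate. Cut the indices at $0=i_0<i_1<\dots<i_r=n$ into blocks of sizes $m_j=i_j-i_{j-1}$. If block $j$ shares a mass $s_j\ge0$ equally among its members, the likelihood ratio is
\begin{align*}
L_m(s)=\prod_{j=1}^r\Big(\frac{ns_j}{m_j}\Big)^{m_j}.
\end{align*}
With $\binom nm=n!/(m_1!\cdots m_r!)$, we have
\begin{align}\label{eq:types}
(n+1)^{-r}L_m(s)\le\binom nm\prod_{j=1}^r s_j^{m_j}\le L_m(s).
\end{align}
This is the standard estimate of the method of types \cite[Theorem~11.1.4]{cover}. Indeed, the middle term is $L_m(s)$ times the probability of the outcome $m$ under the multinomial law with cell probabilities $m_j/n$. There are at most $(n+1)^r$ outcomes, and $m$ is a most likely one because $k!\ge m_j!\,m_j^{k-m_j}$ for every integer $k\ge0$.

The inclusion is the substance of part 2), since it compares the miss probabilities under each alternative. The worst-case inequality alone says little. A segment from a member of $\cF$ to a nonmember has a last point in $\cF$, and for fixed $n$ the acceptance probability is continuous along it. The two worst-case error probabilities therefore sum to at least one, so \eqref{eq:competitor} forces $e_M(\Omega)=0$ whenever an alternative exists.

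One could also treat ties by imposing the bounds in \eqref{eq:feasible} only at the last index of each tie. This can only increase $R$, so part 1) still holds. The inclusion still holds on samples without ties, and $e_M(\Omega)\le e_M(\Lambda)$ holds by the preceding paragraph.

\section{Degenerate Constraints}\label{sec:3}
Where the boundaries touch, the partial sums $W_i$ are prescribed. If this happens at a positive fraction of the observations, the weights inherit the irregularity of the sample spacings. Then $R$ is exponentially small even for typical null samples.

\begin{theorem}\label{thm2}
If $|K|>0$, then $e_F(\Lambda)<\eta$ for every $\eta>0$.
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix \ref{app2}.
\end{IEEEproof}

At $\eta=0$ the bound $e_F(\Lambda)\ge\eta$ is trivial. Theorem \ref{thm1} thus covers every other case in which the statement of \cite{liu} is true. Its proof does not use Theorem \ref{thm2}.

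\section{Examples}\label{sec:4}
\begin{example}[Bands with $|K|=0$]
The set $K$ is empty for Kolmogorov and L\'evy balls of positive radius. It is also empty for the contamination band $F_l=(1-\alpha)P$, $F_u=F_l+\alpha$, where $P$ is a CDF and $0<\alpha<1$. For the envelope of the centered Gaussian CDFs with variance in a nondegenerate interval, $K=\{1/2\}$. For step function boundaries, such as the empirical envelopes in the experiments of \cite{liu}, $K$ is finite. Both parts of Theorem \ref{thm1} apply to all these bands.
\end{example}

\begin{example}[Bands with $|K|>0$]
Let $F_l=F_u=F$ be continuous. Under $\mathcal{H}_0$, the only feasible weights are distributed as $E_1/S,\dots,E_{n-1}/S$, $(E_n+E_{n+1})/S$, where $E_1,\dots,E_{n+1}$ are independent standard exponential variables with sum $S$. By the law of large numbers, $-\frac1n\log R$ tends in probability to Euler's constant $\gamma=-\mathbb{E}\log E_1\approx0.577$. For $\eta<\gamma$, the false alarm probability tends to one. The failure is not confined to a simple null hypothesis. Theorem \ref{thm2} applies as soon as the boundaries agree on one interval where they are continuous and nonconstant.
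\end{example}

\section{Conclusion}\label{sec:5}
The optimality of the ELRDF follows from comparing its likelihood ratio with multinomial probabilities of blocks of order statistics. The comparison with competing tests holds for every band. The false alarm bound holds at a positive threshold exactly when the boundaries touch at a null set of heights.

\appendices
\section{Proof of Theorem \ref{thm1}}\label{app1}
We generate the sorted sample from a CDF $F$ as $X_i=F^{-1}(U_i)$. Here $F^{-1}(u)=\min\{x:F(x)\ge u\}$, and $U_1<\dots<U_n$ are the sorted values of $n$ independent uniform variables on $(0,1)$. Thus $X_i\le x$ if and only if $U_i\le F(x)$, and $F(X_i-)\le U_i\le F(X_i)$.

\subsection{Part 1)}
We construct feasible weights that are constant on few blocks, and then take a union bound over the block sizes.

\emph{Choice of constants.} For $c>0$, consider the open set
\begin{align*}
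K_c=\{u\in(0,1):\ &u-c<F_l(x)\le F_u(x)<u+c\\
&\text{for some }x\}.
\end{align*}
If $u$ lies in every $K_c$, then $F_l$ and $F_u$ both tend to $u$ along some monotone sequence. So either $u\in K$, or $u$ is a one-sided limit of $F_u$ at $\pm\infty$ or at a jump point of a boundary. Hence $\bigcap_cK_c$ differs from $K$ by a countable set. In particular, $K$ is measurable and $|K_c|\to|K|$ as $c\to0$.

Now assume $|K|=0$ and fix $0<\epsilon\le1/2$. Choose $c$ with $2|K_c|^{\epsilon/2}\le e^{-\eta}$, and put $\tau=\epsilon c/4$. These constants do not depend on the null distribution $F\in\cF$, which we now fix.

\emph{Feasible weights.} Put $a_0=b_0=V_0=0$ and $V_i=\max(U_i,a_i)$. Since $a_{i-1}\le F_l(X_i-)\le U_i\le b_i$,
\begin{align}\label{eq:V}
V_{i-1}\le U_i\le V_i,\qquad a_i\le V_i\le b_i,
\end{align}
and $V_i$ equals either $U_i$ or $F_l(F^{-1}(U_i))$. Move these points toward the middle of the band by setting
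\begin{align*}
Y_i=(1-\epsilon)V_i+\epsilon\,\frac{a_i+b_i}2 .
\end{align*}
Then $Y_i$ lies in $[a_i,b_i]$, at distance at least $\epsilon(b_i-a_i)/2$ from both ends. As $a_i$ and $b_i$ are nondecreasing,
\begin{align}\label{eq:increments}
Y_i-Y_{i-1}\ge(1-\epsilon)(V_i-V_{i-1})\ge0.
\end{align}
Cut at $0$, at $n$, and at each other index $i$ for which
\begin{align*}
U_i\in K_c\quad\text{or}\quad\lfloor Y_{i-1}/\tau\rfloor\ne\lfloor Y_{i+1}/\tau\rfloor .
\end{align*}
Set $W_i=Y_i$ at the cuts $i_0<\dots<i_r$, and interpolate linearly in $i$ between them.

Suppose that $i$ is not a cut. All values of $Y$ from the preceding cut to the next one lie in one interval $[k\tau,(k+1)\tau)$, so $|W_i-Y_i|<\tau$. By \eqref{eq:V} and \eqref{eq:increments}, also $V_i-U_i<2\tau<c/2$. Since $U_i\notin K_c$, either $a_i\le U_i-c$ or $b_i\ge U_i+c$. In both cases \eqref{eq:V} gives $b_i-a_i\ge c/2$. Thus $Y_i$ is at distance at least $\tau$ from both ends of $[a_i,b_i]$, and $W_i\in[a_i,b_i]$.

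The increments of $W$ are therefore feasible once $1-W_n\ge0$ is added to the last one. Put $s_j=U_{i_j}-V_{i_{j-1}}$. By \eqref{eq:V} and \eqref{eq:increments}, we have $s_j\ge0$, $\sum_js_j\le1$, and
\begin{align}\label{eq:lower}
R(F_e)\ge(1-\epsilon)^nL_m(s).
\end{align}
Moreover, $r\le1+2/\tau+N$, where $N$ counts the uniform variables in $K_c$. Hence, for $n\ge(2+4/\tau)/\epsilon$,
\begin{align}\label{eq:few}
\PP(r>\epsilon n)\le\PP(N\ge\epsilon n/2)\le2^n|K_c|^{\epsilon n/2}\le e^{-n\eta}.
\end{align}

\emph{Union bound.} Fix deterministic block sizes $m_1,\dots,m_r$ and define $s$ by the same formula. Then $s$ has a density bounded by
\begin{align}\label{eq:density}
2^r\binom nm\prod_{j}m_js_j^{m_j-1}\le2^rL_m(s)\prod_j\frac{m_j}{s_j}.
\end{align}
To see this, assign the unsorted uniform variables to the blocks and designate the largest in each, in $\binom nm\prod_jm_j$ ways. Choose one of the two formulas for each $V_{i_j}$, in $2^r$ ways. For each choice, $s_j$ is the $j$th designated variable minus a function of the preceding one (minus zero if $j=1$). So these differences have joint density at most one. The other $m_j-1$ variables of block $j$ must fall in $[V_{i_{j-1}},U_{i_j}]$, which has length $s_j$. This gives the left side of \eqref{eq:density}, and \eqref{eq:types} gives the inequality.

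Write $x_j=ns_j/m_j$. Since $\sum_jm_j(1-x_j)\ge0$ and $xe^{1-x}\le1$,
\begin{align*}
L_m(s)\le\prod_j\big(x_je^{1-x_j}\big)^{m_j}\le\prod_jx_je^{1-x_j}.
\end{align*}
On the set where $L_m(s)<t$, we have $L_m(s)\le t^{1-\epsilon}L_m(s)^\epsilon$. Integrating \eqref{eq:density} over this set yields
\begin{align*}
\PP\big(L_m(s)<t\big)&\le t^{1-\epsilon}\prod_j\Big(2m_j\int_0^\infty(xe^{1-x})^\epsilon\,\frac{dx}x\Big)\\
&\le t^{1-\epsilon}(8/\epsilon)^r\prod_jm_j,
\end{align*}
because the integral is at most $e/\epsilon$ over $(0,1)$ and at most $1/\epsilon$ over $(1,\infty)$. For each $r$,
\begin{align*}
\sum_{m_1+\dots+m_r=n}\ \prod_jm_j\le e^{\epsilon n}\Big(\sum_{k\ge1}ke^{-\epsilon k}\Big)^r\le e^{\epsilon n}\epsilon^{-2r},
\end{align*}
since the inner series equals $(2\sinh(\epsilon/2))^{-2}$.

By \eqref{eq:lower}, rejection implies $L_m(s)<t=(e^{-\eta}/(1-\epsilon))^n$ for the blocks we constructed. Sum over all block sizes with $r\le\epsilon n$, use $8e<27$, and add \eqref{eq:few}. For every $F\in\cF$ and $n\ge(2+4/\tau)/\epsilon$, this gives
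\begin{multline*}
\PP_F\big(F_e\in\Lambda_1(n)\big)\\
\le e^{-n\eta}+n\Big(\frac3\epsilon\Big)^{3\epsilon n}\Big(\frac{e^{-\eta}}{1-\epsilon}\Big)^{(1-\epsilon)n}.
\end{multline*}
Letting $n\to\infty$ and then $\epsilon\to0$ proves $e_F(\Lambda)\ge\eta$.

\subsection{Part 2)}
Fix an integer $r>2/\delta$ and let $n\ge r$. Suppose that some $\mu\in\Lambda_0(n)\cap\Omega_1(n)$ exists. Let $x_1\le\dots\le x_n$ be its sample points and $w$ its maximizing weights. Let $\hat F$ be the CDF that gives weight $w_i$ to $x_i$, and clip it to the band:
\begin{align*}
G=\max\big(F_l,\min(\hat F,F_u)\big)\in\cF.
\end{align*}
Since $\hat F(x_i-)\le W_i\le\hat F(x_i)$, feasibility gives
\begin{align}\label{eq:clip}
G(x_i-)\le W_i\le G(x_i)\qquad(1\le i<n).
\end{align}

Cut the indices into $r$ blocks of sizes $m_j\le\lceil n/r\rceil<\delta n$. Let $s_j=W_{i_j}-W_{i_{j-1}}$, where $W_0=0$. Generate a sample from $G$, and let $A$ be the event that exactly $m_j$ of the uniform variables fall in $(W_{i_{j-1}},W_{i_j}]$ for every $j$. By \eqref{eq:types} and the inequality of arithmetic and geometric means within each block,
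\begin{align*}
(n+1)^r\,\PP(A)\ge L_m(s)\ge\prod_{i=1}^nnw_i\ge e^{-n\eta}.
\end{align*}

The intervals $[x_{i_{j-1}},x_{i_j})$ cover the line if the first is taken to start at $-\infty$ and the last to end at $+\infty$. For $x$ in the $j$th interval, \eqref{eq:clip} gives $W_{i_{j-1}}\le G(x)\le W_{i_j}$. On $A$, both $nF_e(x)$ and $n\mu(x)$ then lie in $[i_{j-1},i_j]$. Hence $A$ implies $\sup_x|F_e(x)-\mu(x)|<\delta$, and so
\begin{align*}
\PP_G\big(F_e\in\Omega_1^\delta(n)\big)\ge(n+1)^{-r}e^{-n\eta}.
\end{align*}
By \eqref{eq:competitor}, this can happen for only finitely many $n$. Thus $\Lambda_0(n)\subseteq\Omega_0(n)$ for all large $n$, and $e_M(\Omega)\le e_M(\Lambda)$ follows. \hfill$\Box$

The same proof applies when the sample space is a Borel subset of $\mathbb{R}$ that carries $dF_l$ and $dF_u$, because $dG\le dF_l+dF_u+d\hat F$.

\section{Proof of Theorem \ref{thm2}}\label{app2}
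Let $\theta=|K|>0$ and fix $F\in\cF$. Generate the sample as in Appendix \ref{app1}, and call the unsorted uniform variables $Z_1,\dots,Z_n$. Remove from $K\cap(0,1-\theta/2]$ the countably many values that $F$ takes on a whole interval. The remaining set $K'$ has measure $p\ge\theta/2$.

If $U_i\in K'$ and $i<n$, then $F_l(X_i)=F_u(X_i)=U_i$ and $X_i<X_{i+1}$, so feasibility forces $W_i=U_i$. Put $\phi(x)=x-1-\log x$, which is nonnegative and decreases on $(0,1]$. The maximizing weights sum to one, so
\begin{align}\label{eq:phi}
-\log R=\sum_{i=1}^n\phi(nw_i).
\end{align}
Call an interval \emph{crowded} if it contains two of the uniform variables that lie in $K'$. If $U_n\notin K'$, a crowded interval of length $h\le1/n$ forces a weight of size at most $h$, which contributes at least $\phi(nh)$ to \eqref{eq:phi}. Disjoint crowded intervals give distinct weights.

Divide $(0,1]$ into $2n$ equal bins, and let $B$ count the bins made crowded by $Z_4,\dots,Z_n$. At least $pn$ bins meet $K'$ in measure at least $p/(4n)$. For large $n$, each of them is counted with probability bounded away from zero. So $\mathbb{E}B\ge2\kappa n$ for some $\kappa>0$ depending only on $p$. Since $B\le n$, it follows that $\PP(B\ge\kappa n)\ge\kappa$.

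Choose $0<\xi<\eta$ with $\xi+\kappa\phi(1/2)>\eta$, and refine the bins into $M=2n\lceil e^{n\xi}\rceil$ equal small bins. By the Cauchy-Schwarz inequality, $Z_2$ and $Z_3$ make some small bin crowded with probability at least $p^2/M$. Finally, the event $Z_1>1-\theta/2$ has probability $\theta/2$ and ensures $U_n\notin K'$.

These three events are independent. When all of them occur, the crowded small bin is disjoint from all but at most one of the crowded large bins. For large $n$ we then have
\begin{align*}
-\log R&\ge(\kappa n-1)\phi(1/2)+\phi(n/M)\\
&\ge(\kappa n-1)\phi(1/2)+n\xi-1>n\eta.
\end{align*}
The false alarm probability is therefore at least $\kappa\theta p^2/(2M)$, and $e_F(\Lambda)\le\xi<\eta$. \hfill$\Box$

\end{document}
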